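# The Size of Liveness Proofs for Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a deductive liveness proof for a polynomial ordinary differential equation (ODE) must be, compared with the time its solutions take to reach the goal. Fix a compact staging set, a margin around it, and bounds on the degree and coefficients of the ODE. Suppose that every solution leaves the enlarged set within time $T$. Then a single polynomial differential variant of degree $e^{O(T)}$ proves liveness, and degree $e^{\Omega(T)}$ can be necessary already in the plane. The refinement proofs of Tan and Platzer improve on this worst case in dimensions two and three, and in no higher dimension. Up to dimension three there is always a refinement proof of size $e^{o(T)}$, where size is the total degree of its formulas. From dimension four on, there are ODEs for which every refinement proof with quantifier-free invariants and boundedly many auxiliary constants has size $e^{\Omega(T)}$.

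**Keywords:** differential equations, liveness, differential dynamic logic, proof size

## 1 Introduction

Verifying a hybrid system requires proofs about its continuous dynamics. These proofs rest on formulas, such as invariants and variants, that a user or a search procedure has to supply. The size of those formulas limits what can be verified.

This paper studies their size for ODE *liveness*, the property that solutions reach a goal. Tan and Platzer [1] prove liveness in differential dynamic logic (dL) by refining an existence axiom with a chain of invariance properties. One short chain gives their rule SP$_c$: solutions leave a compact *staging set* $S$ if some polynomial, the *differential variant*, has positive Lie derivative on $S$. Such a polynomial exists whenever all solutions leave $S$, so other chains cannot prove more about leaving $S$. *Can they give smaller proofs?*

Two simple causes of large proofs must be set aside: *i)* solutions may take very long to leave $S$, and *ii)* they may leave it only barely. We therefore measure size against the time $T$ within which every solution leaves a fixed neighborhood of $S$. The answer then depends on the dimension, see Table 1.

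- In dimensions two and three, refinement helps. A single variant can need degree exponential in $T$, while refinement proofs of subexponential size always exist.
- From dimension four on, refinement proofs can need exponential size too. This holds for chains of any length, even when every true invariance premise is granted for free.

The threshold comes from dynamics. In three dimensions, chaos forces trapped solutions that survive perturbation, so ODEs that clear a region cannot converge to one that is chaotic inside it. In four dimensions, an ODE can run a chaotic flow for a long time and then undo it.

**Table 1.** Worst-case size for a fixed compact staging set, fixed margin, and bounded degree and coefficients. Upper bounds hold in every such setting and lower bounds in particular ones. Refinement proofs have a fixed number of ghost constants (Def. 2).

| Dimension | Single variant | Refinement proof |
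|---|---|---|
| $2,3$ | $e^{\Theta(T)}$ (Thms. 5, 7) | $e^{o(T)}$ (Thm. 9) |
| $\ge4$ | $e^{\Theta(T)}$ (Thms. 5, 7) | $e^{\Theta(T)}$ (Thms. 5, 11) |

Appendix A states the results used from the literature. Appendix B contains the full proofs.

## 2 Background

This section recalls the part of dL used in [1].

### 2.1 Syntax

Terms are polynomials with rational coefficients, and $P,Q,R,S,J$ are formulas of real arithmetic. We identify a formula with the set it defines. The *size* $|P|$ of a quantifier-free formula is the sum of the degrees of the distinct polynomials in it. Since dL terms are built with $+$ and $\cdot$ alone, size is a lower bound on written length.

An ODE $x'=f(x)$ has variables $x=(x_1,\dots,x_n)$ and right-hand sides in $\mathbb Q[x]$. We write $\alpha$ for the system $x'=f(x),\,t'=1$ with a clock $t$. The Lie derivative of a polynomial $p$ is $\dot p=\nabla p\cdot f$.

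### 2.2 Semantics

A *witness* for $\langle\alpha\,\&\,Q\rangle P$ in a state is a time $s\ge0$ such that the solution from that state satisfies $Q$ throughout $[0,s]$ and $P$ at $s$. The formula is true if it has a witness. Its dual $[\alpha\,\&\,Q]P$ is $\neg\langle\alpha\,\&\,Q\rangle\neg P$. A formula $J$ is an *invariant* of $\alpha\,\&\,Q$ if $J\to[\alpha\,\&\,Q]J$ is valid. The closed $\eta$-neighborhood of $S$ is written $S^\eta$.

### 2.3 Proof Calculus

Every true invariance property is provable in dL [3]. Liveness is derived from the following sound axioms [1], where $\tau$ is constant along $\alpha$:

$$
\begin{array}{ll}
\text{GEx} & \langle\alpha\rangle\, t>\tau\\
\text{BEx} & \langle\alpha\rangle(\neg B(x)\lor t>\tau)\\
\text{K}\langle\&\rangle & [\alpha\,\&\,Q\land\neg P]\neg G\to(\langle\alpha\,\&\,Q\rangle G\to\langle\alpha\,\&\,Q\rangle P)\\
\text{DR}\langle\cdot\rangle & [\alpha\,\&\,R]Q\to(\langle\alpha\,\&\,R\rangle P\to\langle\alpha\,\&\,Q\rangle P)\\
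\text{COR} & \neg P\land[\alpha\,\&\,R\land\neg P]Q\to(\langle\alpha\,\&\,R\rangle P\to\langle\alpha\,\&\,Q\rangle P)\\
\text{SAR} & [\alpha\,\&\,R\land\neg(P\land Q)]Q\to(\langle\alpha\,\&\,R\rangle P\to\langle\alpha\,\&\,Q\rangle P)
\end{array}
$$

GEx requires $f$ to be globally Lipschitz, BEx requires $B$ to be bounded, and COR requires $P,Q$ to be both open or both closed.

A staging argument for $\langle\alpha\,\&\,Q\rangle P$ picks $S\subseteq Q$ with $[\alpha\,\&\,\neg(P\land Q)]S$. Then K$\langle\&\rangle$ and SAR reduce the goal to
$$\langle\alpha\rangle\neg S. \tag{1}$$
We study proofs of (1). Upper bounds for (1) thus carry over to staging arguments with domain constraints, at the cost of these two steps.

## 3 Proof Size via Ranking Functions

**Definition 1 (Setting).** A *setting* consists of a quantifier-free formula defining a compact set $S\subseteq\mathbb R^n$, a rational margin $\eta>0$, and bounds on the degree and on the absolute values of the coefficients of $f$. An ODE within these bounds *clears $S$ in time $T\ge1$* if none of its solutions stays in $S^\eta$ throughout $[0,T]$.

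The letters $C,c$ denote positive constants that may depend on the setting, but not on $f$ or $T$. Let $\mathrm{var}(f)$ be the least degree of a polynomial $p$ with $\dot p>0$ on $S$. The next definition makes the refinement chains of [1, Section 3] precise.

**Definition 2 (Refinement proof).** Let $y=(y_1,\dots,y_k)$ be *ghost constants*, that is, fresh variables that do not change along $\alpha$. A *chain* has an initial condition $\Gamma(x,y)$ and links $\langle\alpha\,\&\,Q_i\rangle P_i$ for $0\le i\le m$, such that:

1. Link $0$ is an instance of GEx or BEx with a term $\tau(y)$, and link $m$ is (1).
2. Link $i$ follows from link $i-1$ by K$\langle\&\rangle$, DR$\langle\cdot\rangle$, COR or SAR.
3. The box premise $[\alpha\,\&\,R_i]E_i$ of that step comes with an invariant $J_i$ of $\alpha\,\&\,R_i$ such that $J_i\land R_i$ implies $E_i$.
4. The formula $S\land\Gamma\land t=0$ implies each $J_i$ and the premise $\neg P_i$ of each COR step.

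The $P_i,Q_i,J_i$ are quantifier-free formulas in $x,t,y$. A *refinement proof* is a finite set of chains whose conditions $\exists y\,\Gamma$ cover $S$. Its *size* is the size of the conjunction of all its $P_i,Q_i,J_i$. The least size achievable with $k$ ghost constants is $\mathrm{ref}_k(f)$.

Ghost constants can store initial values, as they do in [1]. Checking invariance and real arithmetic costs nothing in this measure, and the bit length of coefficients is not counted.

All our upper bounds use a single refinement step.

**Lemma 3 (Deadline invariants).** *Let $J(x,t)$ be a quantifier-free invariant of $\alpha\,\&\,S$ that contains $S\times\{0\}$, with $t$ bounded above on $S\land J$. Then $\mathrm{ref}_0(f)\le|J|+|S|+1$. In particular, $\mathrm{ref}_0(f)\le\mathrm{var}(f)+C$.*

*Proof.* Take BEx with $B\equiv S$ and a rational bound $\tau$ on $t$. Then apply K$\langle\&\rangle$, whose premise $[\alpha\,\&\,S](S\land t\le\tau)$ follows from $J$. For the last claim, choose rationals with $\dot p\ge\varepsilon>0$ and $p\ge p_0$ on $S$, and let $J$ be $\varepsilon t\le p-p_0$. ∎

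Conversely, every refinement proof yields a ranking function of limited complexity.

**Lemma 4 (Ranking functions).** *A refinement proof of size $\beta$ with $k$ ghost constants yields a function $V:\mathbb R^n\to[0,\infty]$ that is finite on $S$ and strictly decreases along solutions staying in $S$. On any line, each set $\{V<a\}$ or $\{V\le a\}$ with $a\in\mathbb R$ has at most $(C\beta^2)^{k+2}$ connected components.*

*Proof Sketch (Appendix B.1).* The formulas of a chain combine into one invariant. The function $V$ is the infimum of the time that this invariant leaves until the deadline $\tau$. ∎

## 4 Liveness With a Single Variant

This section determines the worst-case degree needed by rule SP$_c$.

### 4.1 Exponential Degree Suffices

The upper bound is a quantitative form of the usual converse Lyapunov construction.

**Theorem 5 (Upper bound for variants).** *In every setting, an ODE that clears $S$ in time $T$ has $\mathrm{var}(f)\le e^{CT}$, and hence $\mathrm{ref}_0(f)\le e^{CT}$.*

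*Proof Sketch (Appendix B.2).* Integration along solutions gives a smooth variant of $C^2$ norm $e^{O(T)}$, which is then approximated by a polynomial. ∎

### 4.2 Echo Systems

Both lower bounds use ODEs that run a given flow forward and backward in turn. Let $g=(g_u,\,2z\,b)$ be a vector field in the coordinates $\xi=(u,z)\in\mathbb R^{n-2}\times\mathbb R$, where $g_u$ and $b$ are polynomial. Let $\psi$ be its flow. For rational $N\ge1$, the *echo system* $f_N$ on $\mathbb R^{n-2}\times\mathbb C=\mathbb R^n$ is
$$u'=\mathrm{Re}(w^4)\,g_u(u,|w|^2),\qquad w'=\mathrm{Re}(w^4)\,b(u,|w|^2)\,w+\frac{i\,|w|^4w}{4N}.$$
Its degree and coefficients are bounded independently of $N$.

Write $w=\sqrt z\,e^{i\theta}$. Then $\theta'=z^2/(4N)$ and $\xi'=z^2\cos(4\theta)\,g(\xi)$. A solution that passes through $\xi_0$ when $\sin4\theta=0$ therefore satisfies
$$\xi(\theta)=\psi_{N\sin4\theta}(\xi_0). \tag{2}$$

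Let $D\subseteq\{z>0\}$ be a compact semialgebraic set with disjoint compact semialgebraic subsets $D_0,D_1$, all defined over $\mathbb Q$. The staging set has a gate at $\theta=0$ and another at $\theta=\pi$:
$$S\;\equiv\;\xi\in D\;\land\;\big(|\theta|<\tfrac{\pi}{24}\to\xi\in D_0\big)\;\land\;\big(|\theta-\pi|<\tfrac{\pi}{24}\to\xi\in D_1\big).$$
Angles are read modulo $2\pi$. The set $S$ is compact, and it is definable in real arithmetic because $\tan\frac\pi{24}$ is algebraic.

Say that $\xi_0$ has *type $i$* if $\psi_s(\xi_0)$ lies in $D$ for $|s|\le N$ and in $D_i$ for $|s|\le N/2$.

**Lemma 6 (Echo systems).** *For a sufficiently small margin independent of $N$, the ODE $f_N$ clears $S$ in time $CN$. Solution (2) stays in $S$ for $|\theta|\le\frac{7\pi}8$ if $\xi_0$ has type $0$, and for $\frac\pi8\le\theta\le\frac{15\pi}8$ if $\xi_0$ has type $1$.*

*Proof.* For small $\eta$ we have $\theta'\ge c/N$ on $S^\eta$. A solution staying there for time $CN$ meets both $\theta=0$ and $\theta=\pi$, with the same $\xi$ by (2). This $\xi$ would be close to both $D_0$ and $D_1$, which is impossible for small $\eta$. The second claim holds because $|\sin4\theta|\le\frac12$ inside the gates. ∎

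**Theorem 7 (Lower bound for variants).** *For every $n\ge2$ there is a setting in which, for all large $T$, some ODE clears $S$ in time $T$ and has $\mathrm{var}(f)\ge e^{cT}$. For $n=2$ one can take the echo systems with $b=(z-1)(z-2)(z-3)(z-4)$.*

*Proof Sketch (Appendix B.3).* Near each zero of $b$, a bundle of solutions opens from an exponentially short interval to a long one and closes again. Eight such bundles overlap in a cycle. They force a variant to change by a fixed fraction of its oscillation over an exponentially short distance. Markov's inequality then bounds its degree from below. ∎

The higher Lie derivatives allowed in [1] do not avoid this bound. These planar ODEs have degree $13$. If the $j$-th Lie derivative of $p$ is positive on $S$, then the preceding one is a variant, so $\deg p+12j\ge e^{cT}$.

## 5 Liveness With Refinement

This section turns to general refinement proofs, whose invariants may be defined piecewise.

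### 5.1 Up to Three Dimensions

Covering $S$ by balls small enough to be followed for time $T$ generally takes exponentially many balls. Two facts allow a better cover. First, in low dimensions few solutions can be told apart at any fixed resolution. Write $\varphi$ for the flow of $f$.

**Lemma 8 (Few distinguishable solutions).** *Fix a setting with $n\le3$, and $h,\delta,\varepsilon>0$. There is $C$ such that the following holds for all $m\in\mathbb N$ and all $f$ that clear $S$ in some time. The states whose solutions stay in $S^{\eta/2}$ during $[0,mh]$ are covered by $Ce^{\varepsilon m}$ sets $X$ with $\operatorname{diam}\varphi_{jh}(X)\le\delta$ for $0\le j\le m$.*

*Proof Sketch (Appendix B.4).* Otherwise some limit of such ODEs has positive topological entropy in $S^{\eta/2}$. Katok's closing argument [13] then gives every nearby ODE a solution trapped in $S^\eta$. ∎

Second, Yomdin's method [11, 12] describes solutions that stay close together by few smooth pieces. These pieces can be approximated to exponential precision at small cost.

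**Theorem 9 (Subexponential refinement).** *Fix a setting with $n\le3$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that every ODE that clears $S$ in time $T$ has*
$$\mathrm{ref}_0(f)\le C_\varepsilon\,e^{\varepsilon T}.$$

*Proof Sketch (Appendix B.5).* Follow $S$ along the flow by a tree of smooth charts, discarding those that leave. Lemma 8 and Yomdin's lemma bound the number of charts. Thin polynomial tubes around the charts form an invariant as in Lemma 3. ∎

Theorems 7 and 9 together separate the two kinds of proof.

**Corollary 10 (Separation).** *In dimensions two and three there are settings in which $\mathrm{var}(f)$ is not bounded by any polynomial in $\mathrm{ref}_0(f)$.*

### 5.2 Four and More Dimensions

In dimension four, the flow $\psi$ inside an echo system can be chaotic.

**Theorem 11 (Lower bound for refinement).** *For every $n\ge4$ there is a setting in which, for all large $T$, some ODE clears $S$ in time $T$ and satisfies, for all $k\ge0$,*
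$$\mathrm{ref}_k(f)\ge c\,e^{cT/(k+1)}.$$

*Proof Sketch (Appendix B.6).* Let $\psi$ contain a horseshoe. Two line segments then carry exponentially many disjoint intervals. Every interval on either segment is joined to every interval on the other by a solution in $S$. No ranking function with simple sublevel sets decreases along all of these solutions. ∎

## 6 Related Work

**Liveness Proof Rules.** The calculus and rule SP$_c$ are due to Tan and Platzer [1, 2]. Staging sets come from Sogokon and Jackson [4]. Prajna and Rantzer [5] study variants and their converse theorems. These works do not bound proof size in terms of time.

**Complete Calculi.** Completeness results for dL cover invariants [3], open properties of compact initial value problems [6], and robust reachability [7]. For linear ODEs, Qian and Platzer [8] prove open properties with a linear number of Lie derivatives. The tubes in Theorem 9 are error bounds around approximate solutions, in the spirit of [6]. What is new is their subexponential number and the failure of any such bound in dimension four.

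**Degree Bounds.** The closest quantitative results known to us concern stability. Peet and Papachristodoulou [9] bound the degree of Lyapunov functions for exponentially stable systems. Ahmadi and Jungers [10] show that several classes of Lyapunov functions for switched linear systems admit no uniform complexity bound. Theorems 7 and 11 keep a fixed margin and match the upper bound up to the constant in the exponent. Theorem 11 also covers discontinuous, piecewise certificates.

**Dynamical Systems.** The reparametrization method is Yomdin's [11], in Gromov's form [12]. The closing argument in Appendix B.4 is Katok's [13], and Lian and Young [14] give a version for flows. We include the form needed here because limits of our ODEs can have equilibria. Describing a horseshoe by crossing paths is standard [15].

## 7 Conclusion

For compact staging sets cleared with a fixed margin, and ODEs of bounded degree and coefficients, refinement removes the exponential worst-case cost of a single variant in dimensions two and three only. We do not know whether the bound $e^{o(T)}$ can be made polynomial. The lower bound concerns the proofs of Def. 2. It does not cover invariants that contain quantifiers or additional evolving variables, or proofs with nested modalities.

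## References

1. Y. K. Tan, A. Platzer. An axiomatic approach to liveness for differential equations. *FM*, 2019. arXiv:1904.07984.
2. Y. K. Tan, A. Platzer. An axiomatic approach to existence and liveness for differential equations. *Formal Aspects Comput.*, 2021. arXiv:2004.14561.
3. A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM*, 2020. arXiv:1905.13429.
4. A. Sogokon, P. B. Jackson. Direct formal verification of liveness properties in continuous and hybrid dynamical systems. *FM*, 2015.
5. S. Prajna, A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. *SIAM J. Control Optim.*, 2007.
6. A. Platzer, L. Qian. Axiomatization of compact initial value problems: open properties. *J. ACM*, 2025.
7. N. Abou El Wafa, A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853.
8. L. Qian, A. Platzer. Linear axiomatization of linear differential equations. arXiv:2610.28460.
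9. M. M. Peet, A. Papachristodoulou. A converse sum of squares Lyapunov result with a degree bound. *IEEE Trans. Automat. Contr.*, 2012.
10. A. A. Ahmadi, R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Anal. Hybrid Syst.*, 2016.
11. Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.
12. M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.
13. A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 1980.
14. Z. Lian, L.-S. Young. Lyapunov exponents, periodic orbits, and horseshoes for semiflows on Hilbert spaces. *J. Amer. Math. Soc.*, 2012.
15. J. Kennedy, J. A. Yorke. Topological horseshoes. *Trans. Amer. Math. Soc.*, 2001.
16. T. Bagby, L. Bos, N. Levenberg. Multivariate simultaneous approximation. *Constr. Approx.*, 2002.
17. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
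18. L. Barreira, Ya. Pesin. *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

## A Tools

**A1 (Jackson's theorem [16]).** On a fixed box, a $C^{j+1}$ function $F$ is within $C_j\|F\|_{C^{j+1}}d^{-j}$ of a polynomial of degree at most $d$ in the $C^1$ norm. The norm of $F$ is taken on a fixed larger box.

**A2 (Semialgebraic bounds [17]).** A set defined by $a$ polynomials of degree at most $d$ in $q$ variables has at most $(Cad)^q$ connected components, with $C$ absolute. For a fixed number of variables, quantifier elimination increases size at most polynomially.

**A3 (Yomdin's lemma [11, 12]).** For all $n,r$ there is $A$ with the following property. Let $F:[0,1]^n\to\mathbb R^n$ be $C^r$ with $\|D^rF\|\le\Lambda$, where $\Lambda\ge1$. Then the preimage of any unit cube is covered by the images of at most $A\Lambda^{n/r}$ maps $\gamma:[0,1]^n\to[0,1]^n$ of class $C^r$ with $\|D^j(F\circ\gamma)\|\le1$ for $1\le j\le r$.

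**A4 (Smooth ergodic theory, see [18]).** Let $F$ be a smooth diffeomorphism with positive topological entropy on a compact invariant set. By the variational principle, that set carries an ergodic measure of positive entropy. By Ruelle's inequality for $F$ and $F^{-1}$, this measure has Lyapunov exponents of both signs.

Let $E^-,E^+$ be its stable and unstable Oseledets spaces. For small $\lambda>0$ there is a measurable $\ell\ge1$ such that, almost everywhere and for all $j\ge0$,
$$e^{-\lambda/4}\le\frac{\ell\circ F}{\ell}\le e^{\lambda/4},\qquad\|DF^j|_{E^-}\|\le\ell e^{-\lambda j},\qquad\|DF^{-j}|_{E^+}\|\le\ell e^{-\lambda j}.$$
One can choose $\ell$ above any given measurable function that grows subexponentially along orbits in both directions. The norms of the Oseledets projections are such functions.

## B Proofs

In B.2, B.4 and B.5, every vector field is multiplied by a fixed smooth cutoff function with compact support that equals $1$ near $S^\eta$. This changes no solution inside $S^\eta$. The flows are then global. For bounded times, their derivatives of each order are bounded uniformly over the setting. Let the integer $L\ge1$ be a common Lipschitz constant of the fields.

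### B.1 Proof of Lemma 4

Each of the four refinement axioms turns a witness $s$ of the old link into a witness $\le s$ of the new link. For K$\langle\&\rangle$, the box premise prevents $P$ from failing throughout $[0,s]$. The other three axioms keep the postcondition. By their soundness the new link has some witness $s'$, and if $s'>s$ then $s$ is a witness too.

Fix a chain and put
$$J\equiv\bigwedge_iJ_i\land\bigwedge_i(Q_i\land\neg P_i).$$
Call a state *ready* if it satisfies all $J_i$ and the premises $\neg P_i$ of the COR steps. States in $J$ are ready, and so are states in $S\land\Gamma\land t=0$. All box premises hold in a ready state, hence so do all links.

Suppose the solution from a ready state stays in $S$ during $[0,s]$. The last link then has no witness $\le s$, so no link has one. Each link does have a witness, so $Q_i$ holds throughout $[0,s]$, and therefore $P_i$ fails throughout $[0,s]$. In all four axioms, these facts imply the domain $R_i$ of the box premise. So the $J_i$ persist, and $J$ holds throughout $[0,s]$.

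Define
$$V(x)=\inf\{\tau(y)-t: J(x,t,y)\},$$
where the infimum also ranges over the chains of the proof. Then $V\ge0$, because $\neg P_0$ implies $t\le\tau(y)$. The preceding paragraph with $s=0$ shows that $V$ is finite on $S$. For general $s$, it gives $V(\varphi_s(x))\le V(x)-s$ along solutions in $S$.

On a line, $\{V<a\}$ is the projection of a set in $k+2$ variables defined by at most $2\beta$ polynomials of degree at most $\beta$. So A2 bounds its number of components. The set $\{V\le a\}$ is a decreasing intersection of such subsets of the line and obeys the same bound. ∎

### B.2 Proof of Theorem 5

Fix a smooth $\kappa:\mathbb R^n\to[0,1]$ that equals $0$ on $S$ and $1$ outside $S^{\eta/2}$. Put
$$E(x,s)=\exp\Big(-\int_0^s\kappa(\varphi_r(x))\,dr\Big),\qquad W(x)=-\int_0^TE(x,s)\,ds.$$
The identity $E(\varphi_r(x),s)=E(x,r+s)/E(x,r)$ gives
$$\dot W=\kappa W+1-E(x,T).$$
A solution from $S$ leaves $S^\eta$ by time $T$. Its speed is bounded, so before that it spends time at least $c$ outside $S^{\eta/2}$. Hence $\dot W\ge1-e^{-c}$ on $S$.

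Grönwall's inequality bounds the first two derivatives of $\varphi_s$ by $e^{CT}$ for $s\le T$. So $\|W\|_{C^2}\le e^{CT}$. By A1, some polynomial $p$ of degree at most $e^{CT}$ is close enough to $W$ in $C^1$ that $\dot p>0$ on $S$. This inequality survives rounding to rational coefficients. Lemma 3 gives the second claim. ∎

### B.3 Proof of Theorem 7

Let $n=2$, $D=[1,4]$, $D_0=[1,\frac94]$ and $D_1=[\frac{11}4,4]$. The interval $D$ is invariant under $g=2zb$. The zeros $2,4$ of $g$ are hyperbolic sources, and $1,3$ are hyperbolic sinks. With indices modulo $8$, put
$$\theta_j=\tfrac{(2j-1)\pi}8,\qquad\sigma_j=\sin4\theta_j=(-1)^{j-1},\qquad(a_1,\dots,a_8)=(2,3,4,3,4,3,2,1).$$
Then $a_j$ is a source of $\sigma_jg$. The interval $U_j=[a_j-1,a_j+1]\cap D$ contains $a_{j-1}$ and $a_{j+1}$.

*The bundles.* For $\zeta\in D$ with $|\zeta-a_j|\le\frac14$, consider solution (2) with $\xi_0=\psi_{-\sigma_jN/2}(\zeta)$. This point has type $0$ if $a_j\le2$ and type $1$ otherwise. By Lemma 6, the solution stays in $S$ for $\theta_{j-1}\le\theta\le\theta_{j+1}$. For some $\delta=Ce^{-cN}$:

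- At $\theta_{j\pm1}$ its position is $\psi_{-3\sigma_jN/2}(\zeta)$, which is within $\delta$ of $a_j$.
- At $\theta_j$ its position is $\psi_{\sigma_jN/2}(\zeta)$. As $\zeta$ varies, these positions come within $\delta$ of every point of $U_j$.

*The variant.* Let $p$ have degree $d$ and $\dot p>0$ on $S$. Put $p_j(z)=p(\sqrt z\,e^{i\theta_j})$, a polynomial in $\sqrt z$ of degree at most $d$. Let $M_j,m_j$ be its maximum and minimum on $U_j$, and let $\omega=\max_j(M_j-m_j)$. If $\omega=0$, then the $p_j$ are constants that increase strictly around the cycle, which is impossible. So $\omega>0$.

In the variable $\sqrt z$, each $U_j$ has length at least $\frac14$. Markov's inequality bounds the $i$-th derivative of $p_j$ there by $(8d^2)^i\omega$ for $i\ge1$. Taylor expansion gives
$$|p_j(z)-p_j(z')|\le\Delta:=(e^{8d^2\delta}-1)\,\omega\qquad\text{for }z\in D,\ z'\in U_j,\ |z-z'|\le\delta.$$
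Since $p$ increases along bundle $j$,
$$p_{j-1}(a_j)-2\Delta\le m_j\le M_j\le p_{j+1}(a_j)+2\Delta. \tag{3}$$

In particular, $M_j\le M_{j+1}+2\Delta$ and $m_j\ge m_{j-1}-2\Delta$. Going around the cycle gives $M_j\le M_7+14\Delta$ and $m_j\ge m_1-14\Delta$ for all $j$. Because $a_7=a_1=2$, inequality (3) also gives $M_7\le p_8(2)+2\Delta$ and $m_1\ge p_8(2)-2\Delta$. Hence $\omega\le32\Delta$.

It follows that $8d^2\delta\ge\log\frac{33}{32}$, so $d\ge ce^{cN}$. By Lemma 6 we can take $N$ proportional to $T$. For $n>2$, add variables with derivative $0$ and range $[0,1]$, and restrict the variant to the slice where they vanish. ∎

### B.4 Proof of Lemma 8

Let $\mathcal F$ be the closure, in coefficient space, of the set of ODEs in the setting that clear $S$ in some time. It is compact. For $f\in\mathcal F$, let $K_f$ be the compact set of states whose solutions lie in $S^{\eta/2}$ at all real times.

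*Step 1: the flow on $K_f$ has zero topological entropy.* Suppose not, and apply A4 to $F=\varphi_1$. The measure gives no mass to equilibria. The direction of $f$ has exponent $0$, by recurrence and the identity $DF^jf=f\circ F^j$. So $n=3$ and
$$\mathbb R^3=E^-\oplus\mathbb Rf\oplus E^+.$$
As $1/|f|$ grows subexponentially along orbits, we may assume that $\ell$ bounds the three coordinate maps of this splitting.

By recurrence, there are an orbit $x_j=F^j(x_0)$ and a sequence of times $m\to\infty$ along which $x_m$, its splitting and $\ell(x_m)$ converge to their values at $x_0$. Write $\ell_j=\ell(x_j)$. Constants in this step may depend on $f$ and $x_0$, but not on $m$.

For a field $\tilde f$ near $f$, we seek vectors $v_0,\dots,v_m$ with $v_m=v_0$, and numbers $s_j$. They are to be chosen so that $\tilde f$ carries each of the points $x_j+v_j$, $0\le j<m$, to the cyclically next one in time $1+s_j$. This condition reads
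$$v_{j+1}=DF(x_j)v_j+s_jf(x_{j+1})+r_j. \tag{4}$$
The remainder $r_j$ depends continuously on $(v_j,s_j)$ and satisfies
$$|r_j|\le C(|v_j|+|s_j|)^2+C\|\tilde f-f\|_\infty,$$
with an additional term $|x_m-x_0|$ for $j=m-1$.

First regard the $r_j$ as given, with $|r_j|\le\rho\,\ell_j^{-4}$. Solve (4) by summing the $E^-$ components forward from $0$, summing the $E^+$ components backward from $m$, and cancelling the $f$ components with $s_j$. By A4,
$$|v_j|+|s_j|\le C\rho\sum_ie^{-\lambda|i-j|}\ell_i^{-2}\le C\rho\,\ell_j^{-2}. \tag{5}$$

To obtain $v_m=v_0$, add the homogeneous solutions with values $v^-\in E^-(x_0)$ at $0$ and $v^+\in E^+(x_m)$ at $m$, and change $s_{m-1}$ by $s$. As $m\to\infty$, the effect on $v_m-v_0$ tends to the isomorphism $(v^-,v^+,s)\mapsto v^++sf(x_0)-v^-$. So for large $m$, corrections of size $C\rho$ suffice. They change $v_j$ by at most $C\rho(e^{-\lambda j}+e^{-\lambda(m-j)})$, which preserves the final bound in (5).

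This solution is linear in $(r_j)$. Substitute it into the actual remainders. Their quadratic part is at most $C\rho^2\ell_j^{-4}$. Choose $\rho$ small, then $m$ large, then $\tilde f$ close to $f$. The result is a continuous map from the convex set $\{|r_j|\le\rho\ell_j^{-4}\}$ to itself.

A fixed point, which exists by Brouwer's theorem, gives a periodic solution of $\tilde f$ within $C\rho$ of $K_f$. For small $\rho$ it lies in $S^\eta$. So no ODE near $f$ clears $S$, contradicting $f\in\mathcal F$.

*Step 2: counting.* Fix $f\in\mathcal F$. By Step 1, there is $q\ge1$ such that $K_f$ is covered by at most $e^{\varepsilon q}$ open sets $U_i$ with $\operatorname{diam}\varphi_{jh}(U_i)\le\delta/2$ for $0\le j\le q$. For fields near $f$, these diameters are at most $\delta$.

There are also an integer $a$ and a neighborhood of $f$ in which every state whose solution stays in $S^{\eta/2}$ during $[-ah,ah]$ lies in some $U_i$. Otherwise a limit of counterexamples would be a point of $K_f$ outside all $U_i$.

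For a solution that stays in $S^{\eta/2}$ during $[0,mh]$, record a set $U_i$ containing it at each of the steps $a,a+q,a+2q,\dots$ up to $m-a$. At the first $a$ and last $a$ steps, record a member of a fixed finite cover of $S^{\eta/2}$ by sets of diameter at most $\delta$. There are at most $Ce^{\varepsilon m}$ records, and each defines a set $X$ as required. Finitely many of the neighborhoods cover $\mathcal F$, so $C$ can be chosen uniformly. ∎

### B.5 Proof of Theorem 9

We may assume that $T$ is an integer. Constants may now depend on $\varepsilon$.

*Parameters.* Choose an integer $r\ge n$ with $r\ge2n(L+3)/\varepsilon$, and take $A$ from A3. In a grid of mesh $\delta$, at most $B=B(n)$ cubes come within $\sqrt n\,\delta$ of a given set of diameter at most $\delta$. Choose an integer $h\ge1$ with $2AB\le e^{\varepsilon h}$.

A *chart* is a $C^r$ map $\sigma:[0,1]^n\to\mathbb R^n$ with $\|D^j\sigma\|\le\delta$ for $1\le j\le r$. Its image $Y_\sigma$ has diameter at most $\sqrt n\,\delta$. Choose $\delta$ so small that every chart satisfies
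$$\|D^r(\delta^{-1}\varphi_h\circ\sigma)\|\le2e^{Lh},\qquad\operatorname{diam}\varphi_s(Y_\sigma)\le\eta/8\quad(0\le s\le h).$$
The first bound is attainable because, in the chain rule, the term containing $D\varphi_h$ is at most $e^{Lh}$ and all other terms are $O(\delta)$.

*The tree of charts.* The roots are the grid cubes that meet $S$, each labelled by itself. Consider a chart $\sigma$ in the tree.

- If $\varphi_s(\sigma(0))\notin S^{\eta/4}$ for some $s\in[0,h)$, fix a rational such time $h_\sigma$ and call $\sigma$ *dead*.
- Otherwise put $h_\sigma=h$ and call $\sigma$ *alive*.

An alive chart has children. For each grid cube, A3 gives at most $A(2e^{Lh})^{n/r}\le2Ae^{\varepsilon h}$ charts $\varphi_h\circ\sigma\circ\gamma$ that cover the part of $\varphi_h(Y_\sigma)$ in that cube. Keep those that meet the cube, and label them by it. The images of all the children have union exactly $\varphi_h(Y_\sigma)$.

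A point in a chart of depth $m$ is the endpoint of a solution passing through all ancestors of that chart. The ancestors are alive, so this solution stays in $S^{\eta/2}$ for time $mh$. Hence $mh<T$. The solution starts in one of the sets $X$ of Lemma 8, and each $X$ is compatible with at most $B^{m+1}$ sequences of labels. So the number of charts of depth $m$ is at most
$$Ce^{\varepsilon m}B^{m+1}(2Ae^{\varepsilon h})^m\le Ce^{3\varepsilon hm}.$$
The whole tree therefore has at most $Ce^{3\varepsilon T}$ charts.

*Polynomial approximation.* Put
$$\rho=\tfrac{\eta}{32}\,4^{-(L+3)(T+h)},\qquad\rho_m=2\rho\,4^{(L+3)hm},\qquad R(s)=(1+s/h)^{2(L+1)h}.$$
Then $\rho_{m+1}\le\eta/16$ at every depth $m$ of the tree, and $R'\ge(L+1)R$ on $[0,h]$.

Subdivide the domain of each chart $\sigma$ into at most $C\rho^{-n/r}\le Ce^{\varepsilon T}$ rational cubes. On each of them, Taylor's theorem gives a rational polynomial map $\pi$ of degree below $r$ with $|\pi-\sigma|\le\rho$.

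By A1 there is a rational polynomial map $\Pi(v,s)$ such that, for $v\in S^\eta$ and $0\le s\le h$,
$$|\Pi(v,s)-\varphi_s(v)|\le\rho,\qquad|\partial_s\Pi(v,s)-f(\Pi(v,s))|\le\rho.$$
Its degree is at most $C_j\rho^{-1/j}$, where $j$ may be chosen as large as we like.

For a chart $\sigma$ of depth $m$ and one of its maps $\pi$, the *tube* consists of all states $(x,t)=(x,mh+s)$ with $0\le s\le h_\sigma$ and
$$|x-\Pi(\pi(u),s)|\le\rho_mR(s)\quad\text{for some }u\text{ in the cube of }\pi. \tag{6}$$
By A2, with $j$ large enough, each tube has a quantifier-free definition of size at most $Ce^{\varepsilon T}$. Let $J$ be the union of all tubes. Then $|J|\le Ce^{5\varepsilon T}$, and $t\le T+h$ on $J$. Also $J$ contains $S\times\{0\}$, since $\rho_0=2\rho$.

*Invariance.* Along a solution, with $u$ fixed, the left side $d(s)$ of (6) has upper derivative at most $Ld+\rho$. The right side has derivative at least $L\rho_mR+\rho$. So a solution in a tube remains in it until $s=h_\sigma$. At that time its distance from $\varphi_{h_\sigma}(\sigma(u))$ is at most
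$$\rho_mR(h)+\rho+e^{Lh}\rho\le\rho_{m+1}-2\rho.$$

If $\sigma$ is dead, the solution is then at distance more than $\eta/4-\eta/8-\eta/16$ from $S$. So a solution that stays in $S$ never gets there.

If $\sigma$ is alive, then $\varphi_h(\sigma(u))=\sigma'(u')$ for a child $\sigma'$ and some $u'$. This point is within $2\rho$ of $\Pi(\pi'(u'),0)$ for the corresponding map $\pi'$. So the solution has entered a tube of $\sigma'$.

Thus $J$ is an invariant of $\alpha\,\&\,S$. Apply Lemma 3 and replace $\varepsilon$ by $\varepsilon/5$. ∎

### B.6 Proof of Theorem 11

Let $n=4$, and write $u\in\mathbb R^2$ as $u=\varrho e^{i\phi}$.

*A polynomial horseshoe.* Take disjoint closed axis-parallel squares $R_0,R_1$ in the quadrant $\varrho,z>0$. A path in a square is *horizontal* if it joins the left and right sides, and *vertical* if it joins the bottom and top.

For $i,j\in\{0,1\}$, choose a thin vertical strip $X_{ij}$ that crosses $R_i$, protrudes at both ends, and avoids its left and right sides. In the same way choose a thin horizontal strip $Y_{ij}$ across $R_j$. Make the four $X_{ij}$ pairwise disjoint, and likewise the four $Y_{ij}$.

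The affine maps $X_{ij}\to Y_{ij}$ with positive diagonal linear part extend to a diffeomorphism of the quadrant that is isotopic to the identity with compact support. This diffeomorphism is therefore the time-$2\pi$ map, on the half-plane $\phi=0$, of a field
$$u'=iu+a(u,z)\,u,\qquad z'=2z\,b(u,z)$$
with smooth real functions $a,b$ of compact support.

Replace $a,b$ by rational polynomials that are uniformly close to them on a large compact set. Call the new field $g$, and put $H=\psi_{2\pi}$. We still have $\phi'=1$, and $H,H^{-1}$ are uniformly close to the affine maps on the strips. So for all $i,j$:

(∗) Every horizontal path in $R_i$ has a subpath that $H$ maps to a horizontal path in $R_j$. Every vertical path in $R_j$ has a subpath that $H^{-1}$ maps to a vertical path in $R_i$.

Let
$$K_i=\{\psi_s(\xi):\xi\in R_i\cap H^{-1}(R_i),\ 0\le s\le2\pi\}.$$
These two compact sets are disjoint, because $R_0,R_1$ are disjoint and $\phi'=1$. Choose disjoint finite unions of closed rational boxes $D_i\supseteq K_i$ in $\{z>0\}$. Choose a closed rational box $D\subseteq\{z>0\}$ that contains $D_0$, $D_1$ and $\psi_s(R_0\cup R_1)$ for $|s|\le2\pi$. This fixes the echo systems and $S$.

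*Connecting solutions.* Let $q\ge2$, and take a rational $N$ with $0<N-8\pi q<s_0$ for a small constant $s_0$. Prolong the horizontal midline of $R_0$ slightly at both ends, and place it in the half-plane $\phi=-N$. Call this segment $\Lambda^-$. For small $s_0$, its image under $\psi_{N-8\pi q}$ contains a horizontal path in $R_0$.

Apply (∗) $q$ times. For each word $\mu\in\{0,1\}^q$ this gives an interval $I^-_\mu\subseteq\Lambda^-$ whose next $q$ images lie in the squares named by $\mu$, the last image being a horizontal path. Different words give disjoint intervals. The same construction backward in time starts from the prolonged vertical midline $\Lambda^+$ in the half-plane $\phi=N$. It gives $2^q$ disjoint intervals $I^+_\nu\subseteq\Lambda^+$.

Fix $\mu,\nu$ and $i\in\{0,1\}$. Apply (∗) another $3q$ times on each side, always choosing $R_i$. Then $\psi_N$ maps part of $I^-_\mu$ to a horizontal path in $R_i$, and $\psi_{-N}$ maps part of $I^+_\nu$ to a vertical one. These two paths meet in a point $\xi_0$.

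The orbit of $\xi_0$ lies in $D$ for $|s|\le N$. It lies in $K_i$ for $|s|\le2\pi(3q-1)$, a range that includes $|s|\le N/2$. So $\xi_0$ has type $i$.

Place $\Lambda^-$ at $\theta=-\pi/8$ and $\Lambda^+$ at $\theta=\pi/8$. Both become line segments in $\mathbb R^4$. By (2) and Lemma 6, the choice $i=0$ gives a solution in $S$ from $I^-_\mu$ to $I^+_\nu$. The choice $i=1$ gives one from $I^+_\nu$ to $I^-_\mu$.

*Counting.* Take a refinement proof of size $\beta$ with $k$ ghost constants. Let $V$ be its ranking function and $M=(C\beta^2)^{k+2}$ the bound from Lemma 4. Choose a point in each interval, and let $a^-,a^+$ be medians of the values of $V$ at the points chosen on $\Lambda^-,\Lambda^+$. The connections run both ways, so we may assume $a^-\le a^+$.

At least $2^{q-1}$ of the intervals $I^-_\mu$ meet $\{V\le a^-\}$, and at least $2^{q-1}$ of the $I^+_\nu$ meet $\{V\ge a^+\}$. Each of these two sets has at most $2M$ boundary points on its line.

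If $2M<2^{q-1}$, then some $I^-_\mu$ lies entirely in $\{V\le a^-\}$ and some $I^+_\nu$ lies entirely in $\{V\ge a^+\}$. The solution from the first to the second contradicts the strict decrease of $V$. Hence
$$(C\beta^2)^{k+2}\ge2^{q-2}.$$

By Lemma 6 we can take $q$ proportional to $T$, which gives the stated bound. For $n>4$, add variables with derivative $0$ and range $[0,1]$, and use the same segments in the slice where they vanish. ∎
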